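# When Does a Higher Observer Bandwidth Improve ADRC and Its Equivalent PID?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter formula of Zhong, Huang and Guo identifies a PID controller with an active disturbance rejection controller (ADRC) whose error bound decreases with the observer bandwidth. This paper asks whether the error itself decreases, for every reference and every disturbance. The setting is a scalar second-order plant with bounded partial derivatives, noise-free state measurement and a reduced-order observer. Each weighted sum of the integral squared position, velocity and estimation errors has a threshold, possibly infinite: the higher of two bandwidths is never worse if and only if their mean reaches it. We determine exactly when the threshold is finite. For the position error this happens if and only if the damping is linear, and for the estimation error if and only if the plant is affine. In the other cases these two errors can increase between any two bandwidths, and we find the exact high-bandwidth limit of the worst increase. An explicit combination of position and velocity errors improves for all plants in the class above an explicit bandwidth.

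## 1 Introduction

In active disturbance rejection control (ADRC), an extended state observer (ESO) estimates the unknown part of the dynamics and the controller cancels the estimate. Zhong, Huang and Guo [1] observed that, for second-order plants with a reduced-order ESO, this is a proportional-integral-derivative (PID) controller whose gains are affine in the observer bandwidth $\omega$. From the PID theory of [2] they derived a bandwidth above which regulation is global. The stability question has since been settled: exact PID gain regions were found by Zhao, Zhu and Guo [3] for scalar plants and by Zhao [4] for multivariable plants.

Less is known about performance. The usual advice is to raise $\omega$ until noise or sampling intervenes. For nonlinear plants this advice rests on upper bounds that decrease with $\omega$, such as those of [5] and the bound $\eta_1e^{-\omega t}+\eta_2/\omega$ on the estimation error in [1, Theorem 2]. For linear plants, Kim and Chen [6] optimize a worst-case gain over the bandwidth. Neither kind of result compares two bandwidths on the same plant under the same disturbance. The simulations of [1] suggest that the higher bandwidth wins. To our knowledge, it has not been asked whether it must.

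This paper answers that question for each plant of the class in [1], allowing references and disturbances of any size. The outcome depends only on the mean of the two bandwidths. It is favourable at high bandwidth exactly when the index penalizes every state variable whose partial derivative is nonconstant and, unless the plant is affine, gives no weight to the estimation error. In particular, for every plant with nonlinear damping, every increase of bandwidth raises the integral squared error under some disturbance. For the first example of [1], the worst factor for a doubling of a large bandwidth tends to about $1.66$.

Several tools come from other fields. Comparing the squared errors of two loops for all inputs goes back to Cruz and Perkins [7]. Our basic identity is the one behind the monotonicity of Yosida approximations [8], and we express it through the scaled relative graph of [9, 10]. The counterexamples use dither and averaging [11], and an elementary one-dimensional version of the idea in [12].

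Section 2 sets up the comparison and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Description

The plant is
$$\ddot x=f+u,\qquad f=h(x,\dot x)+w(t),\tag{1}$$
where $x$ and $\dot x$ are measured and $h$ belongs to
$$\mathcal H=\{h\in C^1(\mathbb R^2):\ |h_1|\le L_1,\ |h_2|\le L_2\},\qquad h_j=\partial h/\partial x_j .$$
Let $r$ be the reference and $e=x-r$. As in [1], the reference starts at the state of the plant, so $e(0)=\dot e(0)=0$. Fix $k_{ap},k_{ad}>0$. The ADRC with bandwidth $\omega>0$ is
$$\dot\xi=-\omega\xi-\omega^2\dot x-\omega u,\quad \hat f=\xi+\omega\dot x,\quad \hat f(0)=0,\quad u=-k_{ap}e-k_{ad}\dot e-\hat f+\ddot r .\tag{2}$$
By the formula of [1], this is the PID controller with feedforward $\ddot r$ and gains
$$k_p=k_{ap}+\omega k_{ad},\qquad k_d=k_{ad}+\omega,\qquad k_i=\omega k_{ap}.\tag{3}$$

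Write $D=d/dt$, $p(s)=s^2+k_{ad}s+k_{ap}$ and $G(s)=s/p(s)$. Then $p(D)e=f-\hat f$ and $D\hat f=\omega(f-\hat f)$, so the closed loop is
$$p(D)e+\omega\int_0^tp(D)e\,d\tau=h(r+e,\dot r+\dot e)+w.\tag{4}$$

An *experiment* consists of a horizon $T>0$, a reference $r\in C^2[0,T]$ and a disturbance $w\in C[0,T]$. Let $e_\omega$ be the unique solution of (4). For a nonzero vector $q=(q_0,q_1,q_2)$ of nonnegative weights, put
$$J_q(\omega)=\int_0^T\big[q_0e_\omega^2+q_1\dot e_\omega^2+q_2(p(D)e_\omega)^2\big]dt .$$
The subscript $e$ stands for $q=(1,0,0)$, the integral squared tracking error. The subscript $f$ stands for $q=(0,0,1)$, the integral squared estimation error, which also measures the pole-placement residual of [1].

For a fixed plant $h$ and $0<\omega<\omega'$, let $R_q(\omega,\omega')$ be the least constant, possibly infinite, such that
$$J_q(\omega')\le R_q(\omega,\omega')\,J_q(\omega)\quad\text{in every experiment.}$$
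Raising the bandwidth from $\omega$ to $\omega'$ never hurts precisely when $R_q\le1$.

**Remark 1.** The index is continuous in $(r,w)$, so smooth experiments give the same $R_q$. Smooth data extend to eventually constant signals on $[0,\infty)$, and these satisfy the assumptions of [1] with some bound $L_3$ on $|w|$ and $|\dot w|$. Like the stability bound of [1], the thresholds below must not depend on $L_3$ or on the reference.

## 3 Main Results

### 3.1 A threshold for monotone improvement

**Theorem 1 (Midpoint rule).** For every $h\in\mathcal H$ and every $q$ there is a number $\omega_q^\sharp(h)\in(-\infty,+\infty]$ such that, for all $0<\omega<\omega'$,
$$R_q(\omega,\omega')\le1\iff\frac{\omega+\omega'}2\ge\omega_q^\sharp(h).$$
Consequently, for $\omega_0>0$, the index $J_q$ is nonincreasing on $[\omega_0,\infty)$ in every experiment if and only if $\omega_0\ge\omega_q^\sharp(h)$.

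If the threshold is infinite, every increase of bandwidth is harmful in some experiment. The next theorem says when this occurs.

**Theorem 2 (Classification).** Let $h\in\mathcal H$.

1. If $q_0,q_1>0$ and $q_2=0$, then $\omega_q^\sharp(h)$ is finite.
2. If $q_1=q_2=0$, it is finite if and only if $h_2$ is constant.
3. If $q_0=q_2=0$, it is finite if and only if $h_1$ is constant.
4. If $q_2>0$, it is finite if and only if $h$ is affine.

### 3.2 A tuning rule with guaranteed improvement

For $L_1>0$ define
$$\Omega=\max_{\nu>0}\frac{\nu(L_1+L_2\nu)}{|p(i\nu)|}.\tag{5}$$
The quotient vanishes at $0$ and equals $L_2+L_1/\nu+O(\nu^{-2})$ at infinity. Hence it has a maximizer $\nu_0\in(0,\infty)$.

**Theorem 3 (Explicit thresholds).**

1. If $h=ax_1+bx_2+c$, then $\omega_q^\sharp(h)=\sup_{\nu>0}\operatorname{Re}[(a+ib\nu)G(i\nu)]$ for every $q$.
2. For every $q$, $\ \sup_{h\in\mathcal H}\omega_q^\sharp(h)\ge\max\{L_1/k_{ad},L_2\}$.
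3. If $L_1>0$ and $q=(L_1\nu_0,L_2,0)$, then $\omega^\sharp_q(h)\le\Omega$ for all $h\in\mathcal H$.

In particular, if $L_2=0<L_1$, then $\sup_{h\in\mathcal H}\omega_e^\sharp(h)=L_1/k_{ad}$.

Thus, under the tuning (3) with $\omega\ge\Omega$, raising $\omega$ never increases $\int_0^T(L_1\nu_0e^2+L_2\dot e^2)\,dt$, whatever the plant in $\mathcal H$ and the experiment.

**Remark 2.** If $k_{ad}^2\ge2k_{ap}$, then $|p(i\nu)|\ge\max\{k_{ad}\nu,\nu^2\}$, so $\Omega\le L_1/k_{ad}+L_2$. In that case $\Omega$ is within a factor of two of the best threshold attainable with any weights. We do not claim that it is optimal when $L_2>0$. The numerator in (5), and the fact that one constant weight can recover such a frequency-wise bound, have counterparts in the stability analysis of [4].

### 3.3 The size of the deterioration

Let $\Lambda=\nabla h(\mathbb R^2)$, and define the seminorm
$$m(y)=\tfrac12\sup_{\gamma,\gamma'\in\Lambda}(\gamma-\gamma')\cdot y,\qquad y\in\mathbb R^2 .$$
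Two constants measure the nonlinearity of the plant:
$$\kappa_e=\frac{\sup h_2-\inf h_2}{2k_{ad}},\qquad \kappa_f=\sup_{0\ne\ell\in C_c^\infty(0,\infty)}\frac{\|m(\ell,\dot\ell)\|_{L^2}}{\|p(D)\ell\|_{L^2}}.$$
Both are finite. We have $\kappa_e>0$ exactly when $h_2$ is nonconstant, and $\kappa_f>0$ exactly when $h$ is not affine. By Parseval's identity, $\kappa_f=\kappa_e$ if $h_1$ is constant, and $\kappa_f=\frac12(\sup h_1-\inf h_1)\|1/p\|_\infty$ if $h_2$ is constant. Put
$$\Gamma(\rho,\kappa)=\frac14\Big[\sqrt{(1+\rho)^2+\kappa^2(1-\rho)^2}+(1-\rho)\sqrt{1+\kappa^2}\,\Big]^2 .$$

**Theorem 4 (Sharp factor).** Let $h\in\mathcal H$ and $j\in\{e,f\}$, with $\kappa_j>0$. Then $R_j(\omega,\omega')>1$ for all $0<\omega<\omega'$. If $\omega'\to\infty$ and $\omega/\omega'\to\rho\in[0,1]$, then
$$R_j(\omega,\omega')\longrightarrow\Gamma(\rho,\kappa_j).$$
For $\rho=0$ the limit is $1+\kappa_j^2$.

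Theorem 4 allows moving references and finite horizons. For the tracking error, a deterioration occurs without either.

**Theorem 5 (Constant setpoint).** Let $h\in\mathcal H$ and $r\equiv y^*$, and suppose that
$$\kappa^*=\frac{\sup h_2(y^*,\cdot)-\inf h_2(y^*,\cdot)}{2k_{ad}}>0 .$$
Let $R^*(\omega,\omega')$ be the supremum of $\int_0^\infty e_{\omega'}^2\big/\int_0^\infty e_\omega^2$ over the eventually constant $C^1$ disturbances for which the denominator is finite and nonzero. Then $R^*(\omega,\omega')>1$ for all $0<\omega<\omega'$. In the limit of Theorem 4, $\liminf R^*\ge\Gamma(\rho,\kappa^*)$.

Such a setpoint exists whenever $h_2$ is nonconstant. Otherwise $h=h_0(x_1)+b(x_1)x_2$, and the bound on $h_1$ forces $b$ to be constant. Also $R^*\le R_e$, so $R^*\to\Gamma(\rho,\kappa_e)$ whenever $\kappa^*=\kappa_e$.

**Remark 3.** These results concern a ratio of errors and are consistent with the upper bounds of [1]. At high bandwidth, a deterioration of $J_e$ needs fast motion or a sharp nonlinearity. Suppose $h_2$ is $K$-Lipschitz and $|(\dot x,\ddot x)|\le A$ along both trajectories. Then $J_e(\omega')\le J_e(\omega)$ as soon as
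$$\frac{\omega+\omega'}2\ge\frac{L_1+KA}{k_{ad}}+L_2\|sG\|_\infty .\tag{6}$$
A bound $L_3$ on the disturbance alone gives no protection over the class $\mathcal H$. Replacing $(h,r,w)$ by $(\varepsilon h(\cdot/\varepsilon),\varepsilon r,\varepsilon w)$ preserves $\Lambda$ and all error ratios.

## 4 Examples

The numbers below are evaluations of the formulas above, not simulations. We use the values $k_{ap}=k_{ad}=4$ of [1], for which $|p(i\nu)|=\nu^2+4$. The four plants tested in [1], with additive terms absorbed into $w$, behave as follows.

| Plant | Tracking error $J_e$ | Estimation error $J_f$ |
|---|---|---|
| C1: $2x_1+6\sin x_2$ | infinite threshold, $\kappa_e=3/2$ | infinite threshold, $\kappa_f=3/2$ |
| C2: $5\cos x_1+2x_2$ | finite threshold | infinite threshold, $\kappa_f=5/4$ |
| C3: $3x_1+2x_2$ | threshold $2$ | threshold $2$ |
| C4: $6\cos x_1\sin x_2$ | infinite threshold, $\kappa_e=3/2$ | infinite threshold, $\kappa_f\ge3/2$ |

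For C1, the worst factor caused by doubling the bandwidth tends to
$$\Gamma(\tfrac12,\tfrac32)=(3\sqrt5+\sqrt{13})^2/64\approx1.66 .$$
When $\omega'\to\infty$ and $\omega/\omega'\to0$, the worst factor tends to $3.25$. For $J_e$, both values are approached at any constant setpoint.

All four plants lie in $\mathcal H$ with $L_1=L_2=6$. Here $\nu_0=4+2\sqrt5$ and $\Omega=3+\frac32\sqrt5<6.36$. So $\int_0^T(\nu_0e^2+\dot e^2)\,dt$ is nonincreasing for $\omega\ge6.36$ on the whole class. No choice of weights achieves this from a bandwidth below $6$.

Finally, take $h=6x_1$. By the Routh–Hurwitz criterion the loop is stable for $\omega>(\sqrt{57}-5)/4\approx0.64$, whereas $\omega_q^\sharp=1.5$. Even for a linear plant, stability begins before monotone improvement does.

## 5 Conclusion

For the ADRC of [1] and its equivalent PID, a decreasing error bound does not imply a decreasing error. We have characterized the plants and indices for which a sufficiently high bandwidth can always be raised without loss. We have also given an index for which this holds on the whole class, and found the sharp asymptotic loss for the tracking and estimation errors. The best class-wide threshold when $L_1,L_2>0$ is only bracketed here. Full-order observers and measurement noise are not treated.

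## Appendix A

Norms and inner products are those of $L^2(0,T)$, and transfer functions act with zero initial state. For a stable proper $F$, extension by zero and Parseval's identity give
$$\|Fv\|\le\|F\|_\infty\|v\|,\qquad\langle Fv,v\rangle\le\sup_\nu\operatorname{Re}F(i\nu)\,\|v\|^2 .\tag{A1}$$
The operator $G$ is injective and compact on $L^2(0,T)$, and $\|G\|_\infty=G(i\sqrt{k_{ap}})=1/k_{ad}$. Constants $C$ depend only on $h$, $p$ and $q$. Put $Wv=(\sqrt{q_0}\,v,\sqrt{q_1}\,\dot v,\sqrt{q_2}\,p(D)v)$, so that $J_q(\omega)=\|We_\omega\|^2$.

A *pair* consists of $x\in C^2[0,T]$ and $\delta\in C^3[0,T]$ with $\delta(0)=\dot\delta(0)=\ddot\delta(0)=0$. For a pair, set
$$d=h(x+\delta,\dot x+\dot\delta)-h(x,\dot x),\qquad g=\dot\delta-Gd .$$
Then
$$d=a\delta+b\dot\delta,\qquad(a,b)=\int_0^1\nabla h(x+\tau\delta,\dot x+\tau\dot\delta)\,d\tau,\tag{A2}$$
$$-\langle Wg,W\delta\rangle=\langle WGd,W\delta\rangle-\tfrac12|W\delta(T)|^2 .\tag{A3}$$

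**Lemma 1.** Fix $0<\omega<\omega'$ and let $\Delta=\omega'-\omega$. Every experiment yields a pair $x=r+e_\omega$, $\delta=e_{\omega'}-e_\omega$, and every pair arises in this way. Moreover,
$$\Delta e_\omega=-(g+\omega'\delta),\qquad\Delta e_{\omega'}=-(g+\omega\delta).\tag{A4}$$

*Proof.* Applying $G$ shows that (4) is equivalent to
$$\dot e+\omega e=G[h(r+e,\dot r+\dot e)+w].$$
Subtracting this equation at the two bandwidths gives (A4). Since $d\in C^1$ and $d(0)=0$, the function $Gd$ is $C^2$ and vanishes at $0$ together with its derivative. The same is then true of $\dot\delta=Gd-\omega'\delta-\Delta e_\omega$, so $(x,\delta)$ is a pair.

Conversely, given a pair, put $e=-(g+\omega'\delta)/\Delta$. Then $e\in C^2$ and $e(0)=\dot e(0)=0$. Take $r=x-e$ and define $w$ by (4), so that $e_\omega=e$. Adding $\dot\delta+\omega'\delta+\Delta e=Gd$ to the displayed equation shows that $e_{\omega'}=e+\delta$. ∎

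For vectors $v_1$ and $v_2\ne0$ of a real Hilbert space, let $z(v_1,v_2)$ be the point of the closed upper half-plane with real part $\langle v_1,v_2\rangle/\|v_2\|^2$ and modulus $\|v_1\|/\|v_2\|$. Splitting $v_1$ into parts parallel and orthogonal to $v_2$ gives
$$|z(v_1,v_2)-z(\tilde v_1,v_2)|\le\|v_1-\tilde v_1\|/\|v_2\|.\tag{A5}$$
Let $Z_q$ be the set of points $z(Wg,W\delta)$ over all $T$ and all pairs with $\delta\not\equiv0$. This set does not depend on the bandwidths. If $\delta\equiv0$, both errors vanish by (A4). Lemma 1 therefore gives
$$R_q(\omega,\omega')=\sup_{z\in Z_q}\frac{|z+\omega|^2}{|z+\omega'|^2}.\tag{A6}$$

The next lemma shows that the gradient of $h$ can be switched at will.

**Lemma 2.** (a) Let $E\in L^2(0,T)$, let $V$ be a step function and let $\varepsilon>0$. There is $x\in C_c^\infty(0,T)$ with $\|x-E\|<\varepsilon$ and with $\dot x=V$ outside a set of measure less than $\varepsilon$.

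(b) Let $\gamma$ be a step function with values in $\Lambda$. For $\delta\not\equiv0$ put $d=\gamma\cdot(\delta,\dot\delta)$ and $g=\dot\delta-Gd$. Then $z(Wg,W\delta)$ lies in the closure of $Z_q$ in each of these cases:

- (i) $q_2=0$, and $\delta$ is smooth and vanishes near $0$.
- (ii) $q=(1,0,0)$, $\delta\in H^1$ and $\delta(0)=0$.
- (iii) $q=(0,0,1)$, and $\delta$ solves $p(D)\delta=v+d$ with zero initial data, where $v\in H^1$ and $v(0)=0$. In this case $p(D)g=\dot v$.

*Proof.* (a) We may assume that $E$ is a step function. Take a fine partition on whose cells $E$ and $V$ are constant. On each cell, take the affine function with slope $V$ and midpoint value $E$. Multiply by a smooth cutoff with values in $[0,1]$ that vanishes near the partition points and equals $1$ outside a set of sufficiently small measure.

(b) Write $\gamma=\nabla h(E,V)$ with step functions $E,V$. By (a), there are smooth $x_n$ with $(x_n,\dot x_n)\to(E,V)$ in measure.

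In case (i), use the pairs $(x_n,\delta/n)$. By (A2) and dominated convergence, $nd_n\to d$ in $L^2$. The claim follows because $WG$ is bounded on $L^2$. Case (ii) follows from (i) by density in $H^1$.

In case (iii), we may assume by density that $v$ is smooth. Let $\delta_n$ solve
$$p(D)\delta_n=v/n+h(x_n+\delta_n,\dot x_n+\dot\delta_n)-h(x_n,\dot x_n)$$
with zero initial data. Then $(x_n,\delta_n)$ is a pair and $p(D)g_n=\dot v/n$. Gronwall's inequality gives $\delta_n\to0$ in $C^1$, so the coefficients (A2) tend to $\gamma$ in measure. A second application gives $n\delta_n\to\delta$ in $C^1$. The equation then gives $np(D)\delta_n\to p(D)\delta$ in $L^2$. ∎

The main step identifies the asymptotic edge of $Z_e$ and $Z_f$.

**Lemma 3.** Let $j\in\{e,f\}$ and $\kappa=\kappa_j>0$. Then

(a) $\operatorname{Re}z\ge-\kappa\operatorname{Im}z-C$ for all $z\in Z_j$;

(b) $\operatorname{dist}(\lambda(i-\kappa),Z_j)=o(\lambda)$ as $\lambda\to+\infty$.

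*Proof.* Let $\sigma_n(t)=\operatorname{sign}\sin nt$ and $\Sigma_n(t)=\int_0^t\sigma_n$. Then $\sigma_n^2=1$ almost everywhere, $\sigma_n\to0$ weak-* in $L^\infty$, and $\Sigma_n\to0$ uniformly. In the proofs of (a) we may divide $\delta,d,g$ by a common positive constant, since this preserves $z$ and the relation $d=a\delta+b\dot\delta$.

*Part (a) for $j=e$.* Normalize $\|\delta\|=1$. Let $\bar b$ be the midpoint of the range of $h_2$, and put
$$y=G[(b-\bar b)\dot\delta],\qquad g_1=\dot\delta-y,\qquad N=\|\dot\delta\| .$$
Since $G\dot\delta=(sG)\delta$, (A1) gives $\|g-g_1\|\le C$. It also gives $\|y\|\le\kappa N$ and $\|\dot y\|\le CN$, and hence $|y(T)|\le CN$. Integration by parts yields
$$\langle\dot\delta,y\rangle=\delta(T)y(T)-\langle\delta,\dot y\rangle\le cN,\qquad c=C(1+|\delta(T)|).$$
With $S^2=N^2+\|y\|^2$, we obtain $S^2\le\|g_1\|^2+2cS$, so $S\le\|g_1\|+2c$. Also $\|y\|\le\theta S$, where $\theta=\kappa/\sqrt{1+\kappa^2}<1$. Therefore
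$$\langle g_1,\delta\rangle\ge\tfrac12\delta(T)^2-\|y\|\ge\tfrac12\delta(T)^2-\theta\|g_1\|-2c\ge-\theta\|g_1\|-C .$$
Thus $\operatorname{Re}z\ge-\theta|z|-C$. Suppose that $\tau=-\operatorname{Re}z-\kappa\operatorname{Im}z$ is positive. Then $|z|\le\tau+\sqrt{1+\kappa^2}\operatorname{Im}z$, and so $\tau\le\theta\tau+C$. This proves (a).

*Part (b) for $j=e$.* Fix $\varepsilon>0$. Choose two points $(a_0,b_0)\pm(\alpha,\beta)$ of $\Lambda$ with $\beta/k_{ad}$ close to $\kappa$. Let $\ell$ be a multiple of $\psi(t/T)\cos(\sqrt{k_{ap}}\,t)$, where $0\ne\psi\in C_c^\infty(0,1)$ and $T$ is large. Its spectrum concentrates where $G=1/k_{ad}$, so we can arrange that
$$\|\ell\|=1,\qquad\|\beta G\ell-\kappa\ell\|\le\varepsilon .$$
Apply Lemma 2(b)(ii) with
$$\gamma_n=(a_0,b_0)+\sigma_n(\alpha,\beta),\qquad\delta_n=(1+\lambda\Sigma_n)\ell .$$
As $n\to\infty$, we have $\delta_n\to\ell$ and $\dot\delta_n=\dot\ell+\lambda\sigma_n\ell+o(1)$ in $L^2$. Hence $d_n$ tends weakly to $a_0\ell+b_0\dot\ell+\lambda\beta\ell$. Since $G$ is compact,
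$$g_n=\lambda(\sigma_n\ell-\beta G\ell)+g_0+o(1),\qquad g_0=\dot\ell-G(a_0\ell+b_0\dot\ell).$$
The unit vectors $\sigma_n\ell$ become orthogonal to $\ell$. By (A5),
$$\limsup_n|z(g_n,\delta_n)-\lambda(i-\kappa)|\le\varepsilon\lambda+\|g_0\| .$$
Since $g_0$ does not depend on $\lambda$ and $\varepsilon$ is arbitrary, (b) follows.

*Part (a) for $j=f$.* For $\ell\in H^2(0,T)$ with zero initial data,
$$\|m(\ell,\dot\ell)\|\le\kappa\|p(D)\ell\| .\tag{A7}$$
To see this, extend $p(D)\ell$ by zero and use the density of $C_c^\infty$ in $H_0^2(0,\infty)$.

Put $\eta=p(D)\delta$ and normalize $\|\eta\|=1$, so that $\|\delta\|_{H^2}\le C$. The function
$$\mu(y)=\tfrac12\Big(\sup_{\gamma\in\Lambda}\gamma\cdot y+\inf_{\gamma\in\Lambda}\gamma\cdot y\Big)$$
is Lipschitz and vanishes at $0$. By (A2), $\tilde d=d-\mu(\delta,\dot\delta)$ satisfies $|\tilde d|\le m(\delta,\dot\delta)$.

Let $v=\eta-\tilde d$. Then $v\in H^1$, $v(0)=0$ and $\|v\|\le C$. Since $p(D)g=\dot\eta-\dot d$,
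$$\|p(D)g-\dot v\|=\|D[\mu(\delta,\dot\delta)]\|\le C .$$
By (A5), it suffices to prove (a) for $z_1=z(\dot v,\eta)$. We may assume $N=\|\dot v\|>0$.

Write $\eta=c\,\dot v/N+\eta_\perp$ with $\eta_\perp\perp\dot v$. Then $|c|\le1$, $z_1=N(c+i\|\eta_\perp\|)$, and
$$\delta=(c/N)Gv+p^{-1}\eta_\perp .$$
Because $m$ is a seminorm, (A1) and (A7) give $\|\tilde d\|\le C/N+\kappa\|\eta_\perp\|$. Hence
$$\operatorname{Re}z_1=\langle\dot v,v+\tilde d\rangle\ge\tfrac12v(T)^2-N\|\tilde d\|\ge-C-\kappa\operatorname{Im}z_1 .$$

*Part (b) for $j=f$.* Fix $0<\varepsilon<\kappa/2$. Choose $T$ and a nearly extremal $\ell\in C_c^\infty(0,T)$ in the definition of $\kappa_f$. On a fine partition, choose step functions $\gamma^\pm$ with values in $\Lambda$ that nearly attain $m(\ell,\dot\ell)$. With $\phi=\frac12(\gamma^+-\gamma^-)\cdot(\ell,\dot\ell)$ and $k=\|\phi\|$, we can arrange that
$$\|p(D)\ell\|=1,\qquad|k-\kappa|<\varepsilon .\tag{A8}$$
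Let $\bar\gamma=\frac12(\gamma^++\gamma^-)$ and
$$v_0=p(D)\ell-\bar\gamma\cdot(\ell,\dot\ell).\tag{A9}$$
The solution $\ell\in H^2$ of (A9) with zero initial data depends continuously on $v_0\in L^2$. After a small perturbation and a rescaling, we may therefore assume that $v_0\in C_c^\infty(0,T)$, that $\ell$ is this solution, and that (A8) still holds.

Choose a smooth $\tilde\phi$ with $\|\tilde\phi-\phi\|<\varepsilon$, and put $M=\lambda(1+k^2)/k$. Apply Lemma 2(b)(iii) with
$$\gamma_n=\bar\gamma+\tfrac12\sigma_n(\gamma^+-\gamma^-),\qquad v_n=v_0-M\Sigma_n\tilde\phi .$$
The solutions $\delta_n$ are bounded in $H^2$, hence precompact in $C^1$, and every limit solves (A9). Thus $\delta_n\to\ell$ in $C^1$, and in $L^2$
$$\eta_n:=p(D)\delta_n=p(D)\ell+\sigma_n\phi+o(1),\qquad\dot v_n=\dot v_0-M\sigma_n\tilde\phi+o(1).$$
It follows that $\|\eta_n\|^2\to1+k^2$ and $\langle\sigma_n\phi,\eta_n\rangle\to k^2$. Hence $z(-M\sigma_n\phi,\eta_n)\to\lambda(i-k)$. By (A5),
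$$\limsup_n|z(\dot v_n,\eta_n)-\lambda(i-\kappa)|\le\|\dot v_0\|+M\varepsilon+\lambda\varepsilon\le\|\dot v_0\|+C\varepsilon\lambda .$$
Since $v_0$ does not depend on $\lambda$, (b) follows. ∎

**Proof of Theorem 1.** We have $|z+\omega'|^2-|z+\omega|^2=\Delta(2\operatorname{Re}z+\omega+\omega')$. By (A6), the theorem holds with
$$\omega_q^\sharp(h)=-\inf_{z\in Z_q}\operatorname{Re}z=\sup_{\text{pairs},\ \delta\not\equiv0}\frac{-\langle Wg,W\delta\rangle}{\|W\delta\|^2}.\tag{A10}$$
∎

**Proof of Theorem 2.** *Finiteness.* Split $d=d_0+d_1$, where $d_0$ collects the terms of (A2) whose partial derivative of $h$ is constant. For constants $a_0,b_0$, the zero initial data give
$$WG(a_0\delta+b_0\dot\delta)=[(a_0+b_0s)G]\,W\delta .\tag{A11}$$
So $\|WGd_0\|\le C\|W\delta\|$. If $h$ is affine, then $d_1=0$. In the other cases claimed to be finite, $\|d_1\|\le C\|W\delta\|$, and $WG$ is bounded because $q_2=0$. Now (A3) and (A10) give $\omega_q^\sharp\le C$.

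*Necessity in statement 2.* If $h_2$ is nonconstant, Lemma 3(b) shows that $\operatorname{Re}z$ is unbounded below on $Z_e$.

*Necessity in statement 3.* Take $q=(0,1,0)$ and points $(a_0,b_0),(a_1,b_1)\in\Lambda$ with $a_0\ne a_1$. Let $\chi$ be the impulse response of $G$. It is nonconstant on $(0,1)$, so some $\ell\in C_c^\infty(0,1)$ has
$$c=(a_1-a_0)\int_0^1\chi\dot\ell\,dt>0 .$$
Let $\psi$ be smooth, with $\psi=0$ near $0$ and $\psi=1$ on $[1,\infty)$. For $M>0$ set
$$T=M^2+1,\qquad\delta(t)=M\psi(t/M^2)+\ell(t-M^2).$$
Let $\gamma=(a_0,b_0)$ for $t<M^2$ and $\gamma=(a_1,b_1)$ afterwards. Then $\|\dot\delta\|$ is independent of $M$ and $\dot\delta(T)=0$. Moreover,
$$d=a_0\delta+b_0\dot\delta+M(a_1-a_0)\mathbf 1_{[M^2,T]}+O(1)\quad\text{in }L^2 .$$
By (A3) and (A11), $-\langle\dot g,\dot\delta\rangle=cM+O(1)$. Letting $M\to\infty$ and using Lemma 2(b)(i) gives $\omega_q^\sharp=\infty$.

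*Necessity in statement 4.* If $h$ is not affine, Lemma 3(b) gives pairs for which $-\langle p(D)g,p(D)\delta\rangle/\|p(D)\delta\|^2$ is arbitrarily large. For every pair,
$$\|\delta\|_{H^1}+\|g\|_{H^1}+\|W\delta\|\le C\|p(D)\delta\| .$$
Since $q_2>0$, the quotient in (A10) is unbounded above as well. ∎

**Proof of Theorem 3.** *Statement 1.* The upper bound follows from (A1), (A3) and (A11). For the lower bound, take $\delta=\psi(t/T)\cos\nu t$ with $0\ne\psi\in C_c^\infty(0,1)$ and $\nu>0$. The boundary term in (A3) vanishes. As $T\to\infty$, the spectrum of $W\delta$ concentrates at $\pm\nu$, so the quotient in (A10) tends to $\operatorname{Re}[(a+ib\nu)G(i\nu)]$.

*Statement 2.* Apply statement 1 to $h=L_1x_1$ with $\nu=\sqrt{k_{ap}}$, and to $h=L_2x_2$ with $\nu\to\infty$.

*Statement 3.* Put $c=L_1/\nu_0+L_2$. By (A2) and the Cauchy–Schwarz inequality, $\|d\|^2\le c\|W\delta\|^2$. Define a polynomial $P$ of degree at most two by
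$$P(\nu^2)=\Omega^2|p(i\nu)|^2-c\,\nu^2(L_1\nu_0+L_2\nu^2).$$
Expanding gives
$$P(\nu^2)=\big[\Omega^2|p(i\nu)|^2-\nu^2(L_1+L_2\nu)^2\big]-L_1L_2\nu^2(\nu-\nu_0)^2/\nu_0 .$$
The bracket is nonnegative for $\nu>0$ and vanishes at $\nu_0$. So $P$ has a double zero at $\nu_0^2$. Since $P(0)>0$, it follows that $P\ge0$. Hence
$$\|WGd\|^2\le(\Omega^2/c)\|d\|^2\le\Omega^2\|W\delta\|^2,$$
and (A3) gives $\omega_q^\sharp\le\Omega$. If $L_2=0$, then $\Omega=L_1/k_{ad}$ and $J_q$ is a multiple of $J_e$, which gives the last assertion. ∎

**Proof of Theorem 4.** The inequality $R_j>1$ follows from Theorems 1 and 2. Let $\kappa=\kappa_j$ and
$$F_\rho(\zeta)=\frac{\zeta+\rho}{\zeta+1},\qquad \mathcal S=\{\zeta:\operatorname{Re}\zeta\ge-\kappa|\operatorname{Im}\zeta|\}.$$
By (A6), $R_j$ is the supremum of $|F_{\omega/\omega'}|^2$ over $Z_j/\omega'$.

The sector $\mathcal S$ has positive distance from $-1$. So $F_\rho(\zeta)$ is bounded and Lipschitz in $(\rho,\zeta)$, for $\rho\in[0,1]$ and $\zeta$ within a fixed small distance of $\mathcal S$. By Lemma 3(a), $Z_j/\omega'$ lies within $C/\omega'$ of $\mathcal S$. By Lemma 3(b), it contains points tending to $t(i-\kappa)$ for each $t>0$. The maximum principle and symmetry show that $|F_\rho|$ has the same supremum on $\mathcal S$ as on this ray. Therefore
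$$\lim R_j=\sup_{t\ge0}\frac{t^2+(\rho-\kappa t)^2}{t^2+(1-\kappa t)^2}.$$
The quotient is at most $1$ for $t<0$ and tends to $1$ as $t\to+\infty$, so the supremum may be taken over all real $t$. The matrix
$$B=\begin{pmatrix}1&0\\-(1-\rho)\kappa&\rho\end{pmatrix}$$
maps $(t,1-\kappa t)$ to $(t,\rho-\kappa t)$. The vectors $(t,1-\kappa t)$ meet every line through the origin except one, so the supremum is $\|B\|^2$. The singular values $s_1\ge s_2$ of $B$ satisfy
$$(s_1\pm s_2)^2=(1\pm\rho)^2+\kappa^2(1-\rho)^2 .$$
Hence $s_1^2=\Gamma(\rho,\kappa)$. ∎

**Proof of Theorem 5.** Take $\gamma,\delta,g$ as in Lemma 2(b)(ii), with $\gamma=\nabla h(y^*,V)$ for a step function $V$. Suppose that $z=z(g,\delta)\ne-\omega'$. We claim that
$$R^*(\omega,\omega')\ge|z+\omega|^2/|z+\omega'|^2 .\tag{A12}$$

Put $E=-(g+\omega'\delta)/\Delta\ne0$. By Lemma 2(a), there are $e_n\in C_c^\infty(0,T)$ with $ne_n\to E$ in $L^2$ and $\dot e_n\to V$ in measure. Extend $e_n$ by zero, and define $w_n$ by (4) with $r\equiv y^*$. Then $w_n$ is $C^1$ and constant for $t\ge T$, and $e_\omega=e_n$ on $[0,\infty)$.

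By (A4), the difference $\delta_n=e_{\omega'}-e_n$ satisfies
$$\dot\delta_n+\omega'\delta_n-G[\gamma_n\cdot(\delta_n,\dot\delta_n)]=-\Delta e_n$$
on $[0,T]$, where $\gamma_n$ is given by (A2). Together with the two states of $G$, this is a linear differential system with uniformly bounded coefficients and zero initial state. Gronwall's inequality bounds the $H^1$ norm of its solution by a constant, independent of $n$, times the $L^2$ norm of the right side. So $\delta_n\to0$ in $H^1$, and hence $\gamma_n\to\gamma$ in measure.

The function $n\delta_n-\delta$ solves the same system with right side
$$-\Delta(ne_n-E)+G[(\gamma_n-\gamma)\cdot(\delta,\dot\delta)],$$
which tends to $0$ in $L^2$. Thus $ne_{\omega'}\to E+\delta=-(g+\omega\delta)/\Delta$ in $L^2(0,T)$. Since $e_\omega$ vanishes after $T$, (A12) follows.

The construction in Lemma 3(b) for $j=e$ uses only two gradient values. Choosing both on the line $x_1=y^*$ gives points $z=\lambda(i-\kappa^*)+o(\lambda)$, to which (A12) applies for large $\lambda$. Their real parts tend to $-\infty$, so $R^*>1$. Taking $\lambda=t\omega'$ and optimizing over $t$ as in the proof of Theorem 4 gives $\liminf R^*\ge\Gamma(\rho,\kappa^*)$. ∎

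**Proof of (6).** Under the assumptions of Remark 3, the coefficient $b$ in (A2) satisfies $|\dot b|\le KA$ almost everywhere. Since $Gd=G[(a-\dot b)\delta]+(sG)(b\delta)$, the right side of (6) bounds $\|Gd\|/\|\delta\|$. By (A3) and (A4),
$$\Delta\,[J_e(\omega)-J_e(\omega')]\ge(\omega+\omega')\|\delta\|^2-2\|Gd\|\,\|\delta\|\ge0 .$$
∎
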